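# Learning Linear Tree Translations with and without Variables in Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear tree translation transforms a tree in one top-down pass by rules that neither copy nor erase subtrees. Arimura, Sakamoto and Arikawa learn a translation with $m$ rules of at most $k$ variables from $O(m)$ equivalence queries and $O(mn^{2k})$ membership queries, where $n$ is the size of the largest counterexample. Their queries may contain variables, whereas the documents to be translated do not. We ask how much these variables help. First, we show that with variables, $m+1$ equivalence queries and $2mn^2$ membership queries suffice for every $k$, so that all linear tree translations are learnable in polynomial time. Next, we show that without variables, about $mn^{2k}$ queries are necessary and sufficient. For hypotheses of polynomial size and polynomially large $m\ge n^6$, both bounds are optimal up to polylogarithmic factors. The lower bounds are unconditional.

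## 1 Introduction

In this paper, we determine how many queries are needed to learn *linear tree translations* from entailment. Such a translation is given by rules like

$$\{\ pair(x,y)\Rightarrow row(y,x),\quad bold(x)\Rightarrow em(x)\ \},$$

which are applied in a single pass from the root to the leaves. For instance, these rules translate $pair(bold(a),b)$ into $row(b,em(a))$.

Arimura, Sakamoto and Arikawa [5, 13] proposed this model for transformations of semistructured documents. They learn the class $LTT(k)$ of systems with at most $k$ variables per rule using $O(m)$ equivalence queries and $O(mn^{2k})$ membership queries [5, Section 1]. Their algorithm tries every way of cutting $k$ subterms out of each side of a counterexample, so it runs in polynomial time only for fixed $k$. We know of no better bound for this class, and of no lower bound.

In their model the learner may ask whether $pair(x,b)$ translates into $row(b,x)$. A teacher who judges only actual documents cannot be asked this. At first sight the difference is slight, since a sufficiently unusual document ought to behave like a variable. This leads to our question: *can linear tree translations be learned from ground terms as efficiently as from terms with variables?*

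Related work does not answer it. Lemay, Maneth and Niehren [12] learn top-down tree transducers from ground examples, but their transducers are deterministic, while linear tree translations are nondeterministic and ambiguous. Query algorithms for ambiguous grammars and elementary formal systems [1, 14] bound the width of a rule, as [5] does. Kopystiański and Otop [10] use a given rewriting system to help in learning a tree automaton. The closest precedent is the work on unions of tree patterns [4], where the supply of symbols available for queries also matters.

We show that variables help exponentially. In Section 3, we remove $k$ from the bound of [5] altogether. In Section 4, we give an algorithm for ground terms. In Section 5, the main part of the paper, we prove that both algorithms are nearly optimal. For fixed $k\ge1$, the total numbers of queries are as follows.

| Queries | Upper bound | Lower bound |
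|---|---|---|
| with variables | $O(mn^2)$ | $\Omega(mn^2/\log^4 n)$ |
| ground | $O(mn^{2k}\log n)$ | $\Omega(mn^{2k}/\log^{4k} n)$ |

The lower bounds hold over fixed signatures for $n^6\le m\le n^{O(1)}$. The learner may be randomized, may use unlimited time, and may propose any linear tree translation with polynomially many rules. Thus the exponent $2k$ is unnecessary in the model of [5], but is exactly right for learning from documents. We also show that polynomial time learning from ground terms with any other hypotheses would give polynomial time learning of DNF formulas. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Terms and pairs

Terms are built from a finite signature $\Sigma$ and variables. A term is *ground* if it has no variable. We write $t/\pi$ for the subterm of $t$ at position $\pi$, and $\varepsilon$ for the root position.

A *pair* is an expression $D=(s\Rightarrow t)$. A term $t$ also stands for the pair $t\Rightarrow t$. The *size* of $D$ is the number of nodes of its larger side, and its *weight* is the number of nodes of both sides.

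A *site* of $D$ is a tuple $\alpha=(\pi,\tau)$ of a position in $s$ and a position in $t$. It determines the *part* $D/\alpha=(s/\pi\Rightarrow t/\tau)$, which is *proper* if $\alpha\ne(\varepsilon,\varepsilon)$. We write $D[x]_\alpha$ for the result of replacing both subterms by the variable $x$. A pair of size $n$ has at most $n^2$ sites.

### 2.2 Linear tree translations

**Definition 1** ([5]). A *rule* is a pair $R$, other than $x\Rightarrow x$, each of whose variables occurs exactly once on each side. Rules are identified up to renaming. $LTT(k)$ is the class of finite sets of rules with at most $k$ variables each, and $LTT=\bigcup_k LTT(k)$.

If $R$ has the variables $x_1,\dots,x_j$ and $D_i=(s_i\Rightarrow t_i)$, then $R[D_1,\dots,D_j]$ is obtained by putting $s_i$ for $x_i$ on the left and $t_i$ for $x_i$ on the right. The *congruence rule* of a symbol $f$ of arity $j\ge0$ is $f(x_1,\dots,x_j)\Rightarrow f(x_1,\dots,x_j)$. Let $H^+$ consist of $H$ and all congruence rules.

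**Definition 2** ([5]). The *translation* $\mathbf T(H)$ is the least set of pairs that contains $x\Rightarrow x$ for every variable $x$, and contains $R[D_1,\dots,D_j]$ whenever $R\in H^+$ and $D_1,\dots,D_j\in\mathbf T(H)$.

We call $D_1,\dots,D_j$ the *premises* of this step. They are proper parts of its conclusion. A tree of such steps is a *derivation*.

**Lemma 1.** *Let $H\in LTT$.*

1. *Every variable occurs equally often on the two sides of a pair in $\mathbf T(H)$.*
2. *If $D$ and $s\Rightarrow t$ are in $\mathbf T(H)$, then so is the result of replacing a variable of $D$ by $s$ on the left and by $t$ on the right.*
3. *Given $H$ and $D$, one can decide whether $D\in\mathbf T(H)$, and if so find a derivation, in polynomial time.*

*Proof.* The first two claims follow by induction on the derivation. For the third, process the parts of $D$ in order of increasing weight, as in [5]. A rule matches a part in at most one way, and its premises have already been decided. □

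### 2.3 The learning model

The target is a system $H_*$ with $m$ rules and total weight $\|H_*\|$. We write $\mathbf T_*=\mathbf T(H_*)$.

**Definition 3.** A *membership query* $MQ(D)$ asks whether $D\in\mathbf T_*$. An *equivalence query* $EQ(H)$, where $H\in LTT$, returns a *counterexample* from the symmetric difference of $\mathbf T(H)$ and $\mathbf T_*$, or "yes" if there is none. A counterexample is *positive* if it lies in $\mathbf T_*$, and *negative* otherwise. In the *open model*, which is that of [5], all pairs are admitted. In the *ground model*, membership queries and counterexamples are restricted to ground pairs.

A learning algorithm must halt with a hypothesis that has no counterexample. Throughout, $n$ bounds the size of the counterexamples received so far. The algorithm runs in *polynomial time* if, at every stage, the time used is polynomial in $\|H_*\|$ and $n$.

## 3 Learning algorithm with variables in queries

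### 3.1 The learning algorithm

Our algorithm is shown in Fig. 1. Like that of [5], it first reduces a counterexample to a minimal one. It then replaces parts by variables greedily, a device familiar from the learning of Horn clauses [3]. The point to be proved is that one sweep, from large parts to small ones, ends exactly at a rule of the target, however ambiguous the target is.

```
Algorithm LearnOpen;
  H := ∅;
  while EQ(H) returns a counterexample E do
    H := H ∪ {Abstract(MinPart(E, H), H)};
  return H;

Procedure MinPart(E, H);
  make a membership query for every part of E;
  return a part of least weight that is in T_* but not in T(H);

Procedure Abstract(D, H);
  C := D;
  foreach site α ≠ (ε,ε) of D, by nonincreasing weight of D/α, do
    if α is a site of C and D/α ∈ T(H) then begin
      let x be a fresh variable;
      if MQ(C[x]_α) = "yes" then C := C[x]_α;
    end;
  return C;
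```

**Fig. 1.** A learning algorithm for $LTT$ in the open model.

Call $D$ *minimal for $H$* if $D\in\mathbf T_*\setminus\mathbf T(H)$ and every proper part of $D$ that lies in $\mathbf T_*$ also lies in $\mathbf T(H)$. On a positive counterexample, *MinPart* returns such a pair.

### 3.2 Correctness and time complexity

**Lemma 2.** *If $D$ is minimal for $H$, then Abstract$(D,H)$ returns a rule of $H_*\setminus H$.*

*Proof.* The current pair $C$ always lies in $\mathbf T_*$. We first show that a fresh variable, once placed at a site $\alpha$, is not overwritten by a later replacement at a site $\alpha'$. If only one of its two occurrences were overwritten, the query would fail by Lemma 1(1). If both were, then $D/\alpha$ would be a proper part of $D/\alpha'$, and $\alpha'$ would have been examined first.

Hence each fresh variable occurs once on each side and stands for a part $D/\alpha\in\mathbf T(H)$. Only the case $H\subseteq H_*$ arises in the algorithm, and we assume it in this lemma. That part then lies in $\mathbf T_*$, so *restoring* it preserves membership in $\mathbf T_*$ by Lemma 1(2).

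Let $C$ be the returned pair. It is not of the form $x\Rightarrow x$, since restoring would then give $D\in\mathbf T(H)$. Therefore $C=R[C_1,\dots,C_j]$ with $R\in H_*^+$ and $C_i\in\mathbf T_*$. Let $\alpha_i$ be the site of $C_i$.

By Lemma 1(1), a fresh variable occurs on both sides of $C_i$ or on neither. Restoring those that occur gives $D/\alpha_i\in\mathbf T_*$, so $D/\alpha_i\in\mathbf T(H)$ by minimality. Since sites only disappear during the loop, a query was made for $\alpha_i$.

That query is obtained from $R[C_1,\dots,C_{i-1},x,C_{i+1},\dots,C_j]\in\mathbf T_*$ by restoring the variables placed later. So it was answered "yes", and $C_i$ is a fresh variable. This holds for every $i$, so $C$ is a renaming of $R$. Finally, $R\notin H^+$, since otherwise $D=R[D/\alpha_1,\dots,D/\alpha_j]\in\mathbf T(H)$. □

**Theorem 1.** *In the open model, LearnOpen identifies every $H_*\in LTT$ in polynomial time with at most $m+1$ equivalence queries and $2mn^2$ membership queries.*

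*Proof.* By Lemma 2 and induction, $H\subseteq H_*$ always holds. Thus every counterexample is positive and yields a new rule of $H_*$. Each call of either procedure makes at most $n^2$ queries. The time bound follows from Lemma 1(3). □

## 4 Learning algorithm with ground queries

In the ground model a candidate rule cannot be submitted as a membership query. It can still be refuted by a negative counterexample. Fig. 2 adapts Angluin's algorithm for $k$-bounded context-free grammars [1], together with Shapiro's divide-and-query diagnosis [15].

```
Algorithm LearnGround(k);
  H := ∅;
  while EQ(H) returns a counterexample E do
    if E ∉ T(H) then begin
      D := MinPart(E, H);
      add to H every rule R with j ≤ k variables
        such that D = R[D_1,...,D_j] for some D_1,...,D_j;
    end else begin
      in a derivation of E from H, find a step whose premises
        are in T_* and whose conclusion is not;
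      delete the rule of this step from H;
    end;
  return H;
```

**Fig. 2.** A learning algorithm for $LTT(k)$ in the ground model.

**Theorem 2.** *Fix $k\ge1$ and $\Sigma$. In the ground model, LearnGround identifies every $H_*\in LTT(k)$ in polynomial time with $O(mn^{2k}\log n)$ queries.*

*Proof.* A deleted rule is not in $H_*^+$. If $D$ is minimal for $H$, then the root step of a derivation of $D$ from $H_*$ has its premises in $\mathbf T(H)$. Its rule therefore lies in $H_*\setminus H$, and it is added and never deleted. So there are at most $m$ positive counterexamples. Each adds at most $(k+1)n^{2k}$ rules, and each negative counterexample deletes one.

It remains to find the faulty step with $O(\log n)$ queries. The derivation has at most $2n$ nodes and bounded degree, and its root is not in $\mathbf T_*$. Query a node whose subtree, as well as the rest of the tree, holds a constant fraction of the nodes. On "no" keep only this subtree, and on "yes" remove it. The last remaining node is the required step. □

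## 5 Lower bounds

### 5.1 Basic strategy

A linear tree translation has no states, but the place at which a rule stops inside a periodic word can serve as one. This idea comes from the representation of automata by morphisms and inverse morphisms [6, 11]. The two sides of a rule stop independently, so a period of about $r$ gives $r^2$ states.

Our target contains a rule that stops in $k$ secret states. A hypothesis must also choose $k$ states, and a wrong choice can be refuted without revealing anything else. This part of the argument is in the spirit of approximate fingerprints and certificates [2, 8, 9].

The difficulty lies in the membership queries. With a variable, the learner can test each of the $k$ states separately. We must ensure that no ground pair can play this role, including the pairs generated by the rules that we add for this very purpose.

### 5.2 The target systems

Fix $k\ge1$, $r\ge2$ and $\mu\ge1$. The signature has a constant $e$, unary *letters* $0,1,a,b,a',b'$, and two further symbols $f,g$. These are binary if $k\ge2$ and unary if $k=1$. For $D_i=(s_i\Rightarrow t_i)$, let

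$$[\![D_1,\dots,D_k]\!]=\big(f(s_1,f(s_2,\dots f(s_{k-1},s_k)\dots))\Rightarrow g(t_1,g(t_2,\dots g(t_{k-1},t_k)\dots))\big).$$

For $k=1$ this means $f(s_1)\Rightarrow g(t_1)$.

A *word pair* $y=(u,v)$ consists of two words of letters. Word pairs are multiplied componentwise and act on pairs by $y(s\Rightarrow t)=(us\Rightarrow vt)$. We identify $y$ with the rule $yx$, and a word $u$ with $(u,u)$. Fix $\mu$ nonempty words over $\{0,1\}$ of equal length $O(\log 2\mu)$, called *tags*.

Let $L=r+4$. Fix distinct words $A_1,\dots,A_L,S,B_0,B_1$ over $\{a,b\}$ of equal length $O(\log r)$. These words and their primed copies over $\{a',b'\}$ are the *blocks*. The *states* are

$$o=(0,0),\quad J=(1,1),\quad P=(2,2),\quad Z=(3,3),\quad \omega=(L,L),$$

and the $r^2$ elements of $K=\{4,\dots,r+3\}^2$. For states $p=(i,j)$ and $q=(i',j')$ with $i\le i'$ and $j\le j'$, let

$$[p,q]=(A_{i+1}S\cdots A_{i'}S,\ A'_{j+1}S'\cdots A'_{j'}S').$$

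For a bit $\beta$ let $\hat\beta=(B_\beta,B'_\beta)$. For a possibly empty bit string $z=\beta_1\cdots\beta_d$, let

$$\langle z,q\rangle=[o,\omega]\hat\beta_1\cdots[o,\omega]\hat\beta_d\,[o,q].$$

This word pair determines $z$ and $q$. Finally, put $\lambda=(S,S')$. For $c\in K$, put $\xi_c=[J,c]$ and define $\eta_c$ by $\xi_c=\eta_c\lambda$. For a tag $\theta$, put

$$Box(\theta;p_1,\dots,p_k)=[\![\theta[o,p_1]x_1,\dots,\theta[o,p_k]x_k]\!].$$

**Definition 4.** Let $w$ assign a tuple $w(\theta)\in K^k$ to each tag $\theta$. The system $H_w$ has the following rules, where $c,c',c''$ range over $K$.

*Track rules.* Each *starts* at the indicated state.

- $[o,c]$, starting at $o$, and $\eta_c$, starting at $J$.
- The *loops* $[p,\omega]\hat\beta[o,p]$ for $p\in K\cup\{J,P,Z\}$ and $\beta\in\{0,1\}$, starting at $p$.
- The ground rules $[p,\omega]e$ for $p\in K\cup\{Z\}$, starting at $p$, and $[P,c]e$, starting at $P$.

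*Node rules.* These are $F$ and $\lambda F$ for each of the following rules $F$.

- The congruence rules of $f$ and $g$.
- The *key* $Box(\theta;w(\theta))$, for each tag $\theta$.
- The *masks* $Box(\theta;p_1,\dots,p_k)$, for each tag $\theta$. Here either one $p_i$ is $J$ and the others are $o$, or one is $P$, another is $Z$, and the others are $o$.

*Junk rules.*

- $\xi_cR$, where $R$ is the congruence rule of a letter or a track rule not starting at $c$.
- $\xi_cy$ and $\xi_c\xi_{c'}y$, where $y$ is $\lambda$ or $\xi_{c''}$.

Thus $H_w\in LTT(k)$ has $O(r^6+k^2\mu)$ rules, each of size $O(k\log\mu+kr\log r)$. We write $\mathbf T_w=\mathbf T(H_w)$. Only node rules depend on $w$, and only they contain $f$ or $g$.

### 5.3 Tracks and junk

We first determine where a derivation that follows the periodic format can end. For $c\in K$, define

$$End(o)=K\cup\{\omega\},\quad End(c)=\{c,\omega\},\quad End(Z)=\{Z,\omega\},$$
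$$End(P)=K\cup\{P\},\quad End(J)=\{J\}.$$

Call $(u,v)$ *regular* if $u$ is a suffix of the left word of some $\langle z,q\rangle$ and $v$ is a suffix of the right word of some $\langle z',q'\rangle$.

**Lemma 3.**

1. *If $y$ is a nonempty regular word pair and $ye\in\mathbf T_w$, then $[o,p]y=\langle z,q\rangle$ for some $z$, some state $p\ne\omega$, and some $q\in End(p)$.*
2. *For $p\in K\cup\{J,P,Z\}$, we have $\langle z,q\rangle e\in[o,p]\mathbf T_w$ iff $q\in End(p)$.*

*Proof.* (1) A derivation of $ye$ uses no node rule, so it is a chain. The two words of $y$ share no letter. This excludes the congruence rules of letters and the junk rules built from them. All remaining rules consist of whole blocks. Since blocks have equal length and $y$ ends at a block boundary, they are aligned with the blocks of $y$.

Every remaining junk rule contains, on one side and up to primes, a factor $SS$ or a factor $A_iSA_{i'+1}$ with $i'\ne i$. No regular pair contains these. The rule $\eta_c$ is also excluded: in a regular pair it must be followed by $\lambda$, and no track rule begins with $\lambda$.

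Regularity forces a track rule following $[o,c]$ to start at $c$, and one following a loop at $p$ to start at $p$. Hence the chain consists of at most one rule $[o,c]$, then loops at one state, and then $e$ or a ground track rule starting at that state. The sets $End(p)$ list the possible outcomes, where $p$ is the state at which the chain starts.

(2) For "if", apply the loops at $p$ along $z$, followed by $e$ or the ground rule $[p,q]e$. Conversely, let $\langle z,q\rangle=[o,p]y$ with $ye\in\mathbf T_w$. If $y$ is empty, then $q=p$. Otherwise (1) applies, and the first blocks of $y$ show that its chain starts at $p$. □

The next lemma says that every departure from the format is also accepted from the state $J$. This is what prevents a ground pair from acting as a variable.

**Lemma 4.** *Let $c\in K$ and $D\in[o,c]\mathbf T_w$. Then $D\in\mathbf T_w$. Moreover, either $D\in[o,J]\mathbf T_w$, or $D$ has one of the forms $\langle z,\omega\rangle e$, $\langle z,c\rangle e$ and $\langle z,c\rangle x$, with $x$ a variable.*

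*Proof.* The first claim holds because $[o,c]$ is a rule. Removing the initial loops at $c$ from a derivation, write $D=\langle z,c\rangle D'$ with $D'\in\mathbf T_w$. Here $D'$ is a variable, or its root rule $R$ is not a loop at $c$. If $D'$ is a variable, or $R$ is $e$ or $[c,\omega]e$, then $D$ has one of the three forms.

In every other case, $\xi_cR$ is a product of one or two rules of $H_w^+$:

| $R$ | $\xi_cR$ |
|---|---|
| congruence rule of a letter, or track rule not starting at $c$ | a junk rule |
| $F$ | $\eta_c\cdot\lambda F$ |
| $\lambda F$ | $\xi_c\lambda\cdot F$ |
| $\xi_{c'}R'$, a junk rule of the first kind | $\xi_c\xi_{c'}\cdot R'$ |
| $\xi_{c'}y$ | a junk rule |
| $\xi_{c'}\xi_{c''}y$ | $\xi_c\xi_{c'}\cdot\xi_{c''}y$ |

Hence $\xi_cD'\in\mathbf T_w$. The loops at $J$ now give $D=\langle z,J\rangle\xi_cD'\in[o,J]\mathbf T_w$. □

### 5.4 Answering queries

A *guess* is a condition $w(\theta)=\bar c$, where $\theta$ is a tag and $\bar c\in K^k$. A condition on $w$ is *simple* if it is always false or is equivalent to a possibly empty conjunction of guesses. Simple conditions are closed under conjunction.

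**Lemma 5.** *If $D$ is ground, or if $k=1$, then the condition $D\in\mathbf T_w$ is simple.*

*Proof.* We use induction on the weight of $D$. Write $D=yD'$, where neither side of $D'$ has a letter at its root. We call $D'$ the *head* of $D$, and a *node head* if both its roots are in $\{f,g\}$.

If neither root is in $\{f,g\}$, no node rule is used and the condition does not depend on $w$. If exactly one is, the condition is false. For a node head, a derivation begins with a chain of word pairs followed by a node rule $F$ or $\lambda F$. Since both versions of each node rule are present,

$$yD'\in\mathbf T_w\iff y\in U\cup U\lambda\ \text{ and }\ D'\in\mathbf T_w. \tag{$*$}$$

Here $U$ is the monoid generated by the word pairs in $H_w^+$, which does not depend on $w$.

We may therefore assume that $D$ is itself a node head. If its roots are equal, only a congruence rule applies, and the claim follows by induction. Otherwise only a key or a mask can apply. The condition is then false unless $D=[\![\theta D_1,\dots,\theta D_k]\!]$ for a tag $\theta$.

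Obtain $D_i^\circ$ from $D_i$ by replacing its head, if it is a node head, with a fixed pair $t\Rightarrow t$, where $t$ is ground and has root $f$. Say that $(p_1,\dots,p_k)$ *accepts* if $D_i^\circ\in[o,p_i]\mathbf T_w$ for all $i$. By the preceding paragraphs, acceptance does not depend on $w$. By $(*)$, we have $D\in\mathbf T_w$ iff

- (a) every node head of a $D_i$ lies in $\mathbf T_w$, and
- (b) the tuple $w(\theta)$ or the tuple of some mask accepts.

Condition (a) is simple by induction. Condition (b) is constant if a mask accepts or if no tuple in $K^k$ accepts. So suppose that $\bar c\in K^k$ accepts and no mask does.

By Lemma 4, every $D_i^\circ$ lies in $\mathbf T_w$. Hence none lies in $[o,J]\mathbf T_w$, or a mask with $J$ would accept. By Lemma 4 again, each $D_i^\circ$ is $\langle z_i,\omega\rangle e$ or $\langle z_i,c_i\rangle e$, or else $k=1$ and it is $\langle z_1,c_1\rangle x$. The first two forms do not both occur, since a mask with $P$ and $Z$ would then accept by Lemma 3(2).

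If all $D_i^\circ$ have the first form, every tuple in $K^k$ accepts and (b) is true. Otherwise Lemma 3(2) shows that $\bar c$ is the only accepting tuple in $K^k$; for the third form, substitute $e$ for $x$ first. Then (b) is the guess $w(\theta)=\bar c$. □

**Lemma 6.** *Let $H\in LTT$ have $h$ rules, and let $\theta$ be a tag. There is a ground pair $E$ of size at most*

$$\nu(h)=O\big(k\log\mu+k(k+\log(h+1))\,r\log r\big)$$

*such that either $E$ is a counterexample to $H$ for every $w$, or there is a tuple $\bar c\in K^k$ such that $E$ is a counterexample whenever $w(\theta)\ne\bar c$.*

*Proof.* Let $d\ge1$ be least with $2^d>h$, and let $\kappa_i$ be the bit string $0^i1^{k-i}$. For $z\in\{0,1\}^d$, put

$$E_z=[\![\theta\langle z\kappa_1,\omega\rangle e,\dots,\theta\langle z\kappa_k,\omega\rangle e]\!].$$

Let $\nu(h)$ be the size of this pair. By Lemma 3(2), the key for $\theta$ gives $E_z\in\mathbf T_w$ for every $w$.

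A rule *spells* $z$ if its left side matches that of $E_z$ and, in one of the $k$ arguments, its non-variable part includes the first $d$ bit blocks. A rule spells at most one $z$, so we can fix a $z$ that no rule of $H$ spells. If $E_z\notin\mathbf T(H)$, take $E=E_z$. Otherwise $E_z=R[D_1,\dots,D_j]$ with all $D_i\in\mathbf T(H)$. Here $R\in H$, because the roots of $E_z$ differ.

*The shape of $R$.* A proper part of $E_z$ that contains $f$ or $g$ lies in no $\mathbf T_w$. Indeed, one of its sides has such a symbol at the root, so only a key or a mask could apply, and these need all the symbols $f$ and $g$ of $E_z$. For the other proper parts, membership in $\mathbf T_w$ does not depend on $w$. If some $D_i$ is outside $\mathbf T_w$, take $E=D_i$.

We may thus assume that all $D_i$ lie in $\mathbf T_w$, so that all variables of $R$ are inside the $k$ arguments on both sides. Since $R$ does not spell $z$, the $i$-th left argument has exactly one variable, and it lies above the last $k$ bit blocks. Let $D_i$ be its premise.

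Only congruence rules begin with a tag letter. Hence $D_i=\theta'ye$, where $\theta'$ is a possibly empty suffix of $\theta$ and $y$ is regular. The left word of $y$ ends in $A_LS$. So Lemma 3(1) gives $[o,p]y=\langle z',\omega\rangle$ with $p\in K\cup\{Z,o\}$, where $z'$ ends in $\kappa_i$. The bits on the right side of $D_i$ therefore also end in $\kappa_i$, so this side lies in the $i$-th right argument. It follows that

$$R=[\![y_1x_1,\dots,y_kx_k]\!],$$

where each $y_i$ is a proper prefix of $\theta$ or equals $\theta\langle z_i,p_i\rangle$ with $p_i\in K\cup\{Z,o\}$.

*Case 1: every $y_i$ equals $\theta\langle z_i,p_i\rangle$ with $p_i\in K$.* Take $E=R[e,\dots,e]\in\mathbf T(H)$. Every mask contains $J$ or $Z$, so no mask derives $E$ by Lemma 3(2). The key derives it only if $w(\theta)=(p_1,\dots,p_k)$. This tuple is the required $\bar c$.

*Case 2: some $y_i$ is not of this form.* Take $E=R[D_1,\dots,D_{i-1},e,D_{i+1},\dots,D_k]\in\mathbf T(H)$. If $y_i$ is a proper prefix of $\theta$, no key or mask matches $E$. Otherwise the $i$-th argument ends at $p_i\in\{Z,o\}$, and the others end at $\omega$. None of these states is in $End(J)\cup End(P)$, so no mask derives $E$. Since $p_i\notin End(c)$ for all $c\in K$, no key does. Thus $E$ is a counterexample for every $w$. □

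### 5.5 The number of queries

**Theorem 3.** *Consider any algorithm that identifies every $H_w$ in the ground model, or in the open model if $k=1$. For some $w$ and some teacher, it makes at least*

$$\mu(r^{2k}-1)/2$$

*queries during an initial phase in which each hypothesis with $h$ rules receives a ground counterexample of size at most $\nu(h)$. For a randomized algorithm that is always correct, the bound holds in expectation.*

*Proof.* Choose $w$ uniformly at random. We describe a teacher that consults $w$ only by testing guesses. A tag is *hidden* until a guess for it has succeeded.

For a membership query, the teacher applies Lemma 5. If the condition is always false, it answers "no". Otherwise it tests the guesses one by one and stops at the first failure.

For an equivalence query, it applies Lemma 6 to the hidden tags in turn. In the first alternative of that lemma it returns $E$. In the second it tests $w(\theta)=\bar c$, returns $E$ if this fails, and otherwise moves to the next hidden tag. The initial phase ends when no tag is hidden. From then on the teacher answers in any correct way.

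Each query causes at most one failed guess. Treat the final output as one more equivalence query. It has no counterexample, so it causes no failed guess and leaves no tag hidden.

Now fix a tag $\theta$, the other values of $w$, and the random choices of the algorithm. Until a guess for $\theta$ succeeds, the dialogue does not depend on $w(\theta)$. The $r^{2k}$ possible values are therefore first tried in a fixed order, and on average at least $(r^{2k}-1)/2$ guesses fail before the right one. Summing over the tags gives the bound for a random $w$, and hence for some $w$. □

**Corollary 1.** *Fix $k\ge1$ and $\rho\ge6$, and let $n^6\le m\le n^\rho$. Suppose that an algorithm for $LTT(k)$ proposes hypotheses of at most $n^\rho$ rules as long as its counterexamples have size at most $n$. In the ground model, there is a target with at most $m$ rules on which it makes $\Omega(mn^{2k}/\log^{4k}n)$ queries while receiving only such counterexamples. For $k=1$, the same holds in the open model.*

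*Proof.* Take $\mu=\lfloor\delta m\rfloor$ and $r=\lfloor\delta n/\log^2n\rfloor$ for a small constant $\delta>0$. For large $n$, the system $H_w$ has at most $m$ rules and $\nu(n^\rho)\le n$. Apply Theorem 3. □

Since $LTT(1)\subseteq LTT(k)$, this gives both lower bounds in the table of Section 1. It also follows that Theorem 1 has no counterpart for ground terms.

**Corollary 2.** *If an algorithm learns $LTT(k)$ in the ground model in time $O((\|H_*\|+n)^\rho)$, where the constant may depend on $k$, then $\rho\ge k/4$. In particular, $LTT$ is not learnable in polynomial time in the ground model.*

*Proof.* Take $\mu=1$ and let $r$ grow. Then $\|H_w\|=O(r^7\log r)$. Until the algorithm writes a hypothesis with at least $r^{2k}$ rules, the counterexamples of the initial phase have size $O(r\log^2r)$. Either by writing such a hypothesis or by Theorem 3, it spends $\Omega(r^{2k})$ steps while $\|H_w\|+n\le r^8$. □

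### 5.6 Other hypothesis spaces

Theorem 3 concerns hypotheses in $LTT$. We finally show that with other hypotheses, the problem is at least as hard as Valiant's problem of learning DNF formulas [16]. That problem is hard without membership queries under a cryptographic assumption [7].

**Theorem 4.** *Suppose that $LTT$ over constants $0,1$ and binary symbols $f,g$ is learnable in polynomial time in the ground model, with hypotheses that can be evaluated in polynomial time. Then DNF formulas are learnable in polynomial time from membership and equivalence queries with such hypotheses.*

*Proof.* Let $\varphi$ be a DNF formula in $k\ge2$ variables, without contradictory terms. For each term, form the rule $[\![D_1,\dots,D_k]\!]$, where $D_i$ is $1$, $0$ or $x_i$ according as the $i$-th variable occurs positively, negatively or not at all.

Let $G=[\![x_1,\dots,x_k]\!]$, and let $G_i(R)$ be $G$ with a renamed copy of the rule $R$ put for $x_i$. Add the *auxiliary rules* $G_i(F)$, $G_i(G)$ and $G_i(G_j(G))$ for all $i,j$, where $F$ is the congruence rule of $f$ or $g$. The resulting system $H_\varphi$ has polynomial size. For $v\in\{0,1\}^k$, we have $[\![v]\!]\in\mathbf T(H_\varphi)$ iff $\varphi(v)=1$.

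Suppose that the rule of a term is applied to ground premises, and that its $i$-th argument $D$ is neither $0$ nor $1$. Then an auxiliary rule derives the same conclusion from members of $\mathbf T(H_\varphi)$:

- If the root rule of $D$ is $F$, use $G_i(F)$.
- If it is $G_j(G)$, use $G_i(G_j(G))$.
- In every other case $D=G[D'_1,\dots,D'_k]$ with all $D'_j\in\mathbf T(H_\varphi)$, so use $G_i(G)$.

Thus the ground pairs of $\mathbf T(H_\varphi)$ are generated by the auxiliary rules, the congruence rules, and the pairs $[\![v]\!]$ with $\varphi(v)=1$. By the procedure of Lemma 1(3), a membership query to $H_\varphi$ can be answered in polynomial time using membership queries to $\varphi$.

For an equivalence query, submit the restriction of the hypothesis to the pairs $[\![v]\!]$. If it equals $\varphi$, we are done. Otherwise a counterexample $v$ gives the counterexample $[\![v]\!]$. □

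## 6 Conclusion

We have measured the value of variables in queries for learning linear tree translations. With variables, about $mn^2$ queries are necessary and sufficient, whatever the number of variables in a rule. Without them, the corresponding number for $LTT(k)$ is about $mn^{2k}$, and the full class $LTT$ is not learnable in polynomial time.

Our bounds match only up to logarithmic factors and for $m\ge n^6$, so the ground complexity of targets with few rules remains open. It would also be interesting to know the complexity between the two models, when counterexamples are ground and each membership query may use a fixed number of variables.
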